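# Near-Optimal Designs and Regret in Polynomial Time for Combinatorial Bandits with Full-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study combinatorial bandits over $\mathcal X\subset\{0,1\}^d$ with independent item rewards, when the learner sees only the total reward of its decision. We give an algorithm with regret $\mathcal O\big(dm(\ln d)^2(\ln T)/\Delta_{\min}\big)$ and total complexity $\mathbf{poly}(d,\ln T)$ for spanning trees, matroids, bipartite matchings, matroid intersections, paths, and knapsack sets with small capacities. This regret is optimal up to the factor $(\ln d)^2$. The main step is a polynomial-time construction, for these exponentially large sets, of experimental designs within a factor $\mathcal O((\ln d)^2)$ of the Kiefer–Wolfowitz bound. Generic methods lose a factor $d$. We prove that this loss is unavoidable, up to logarithms, when $\mathcal X$ is known only through a linear maximization oracle.

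## 1 Introduction

At each time $t=1,\dots,T$, a learner picks a decision $x(t)$ in a known set $\mathcal X\subset\{0,1\}^d$ and earns $Z(t)^\top x(t)$. The vector $Z(t)\in[0,1]^d$ has independent entries and unknown mean $\theta$. The learner observes this one number and nothing else. This is full-bandit feedback. It arises when one can measure the throughput of a schedule or the quality of an assignment, but not the contribution of each part.

The learner must compare exponentially many decisions while sampling only a few, and the sampled decisions must themselves be nearly optimal. Choosing them is an optimal design problem over $\mathcal X$, and this problem is the computational bottleneck.

**Contribution.** We solve this design problem in polynomial time, up to a factor $\mathcal O((\ln d)^2)$, for every family of sets considered by Cuvelier, Combes and Gourdin [6]. This yields nearly optimal regret in polynomial time under full-bandit feedback.

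Section 2 defines the model, the sets and the design problem. Section 3 discusses earlier work. Section 4 gives the algorithm and its regret. Section 5 constructs the designs and proves the oracle lower bound. Section 6 concludes.

## 2 Combinatorial Bandits with Full-Bandit Feedback

### 2.1 Model

The vectors $Z(t)$ are i.i.d., $d\ge2$, and the horizon $T\ge2$ is known. Let $m=\max_{x\in\mathcal X}\mathbf 1^\top x$ and let $x^\star$ maximize $\theta^\top x$. Define $\Delta_x=\theta^\top(x^\star-x)$ and $\Delta_{\min}=\min\{\Delta_x:\Delta_x>0\}$. The regret is
$$R(T)=\sum_{t=1}^T\mathbb E(\Delta_{x(t)}).$$

In complexity statements, rewards are reported with $\mathbf{poly}(d,\ln T)$ bits and we do not count the cost of adding them up. A draw from an explicit rational distribution is an elementary operation. We write $e_i$ for the canonical basis vectors, $\|\cdot\|$ for the Euclidean norm, and $A^+$ for the pseudo-inverse of $A$.

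### 2.2 Combinatorial Sets of Interest

Two classes cover all the sets in [6].

**Layered sets.** Take a directed graph with layers $V_0,\dots,V_d$, where $V_0$ is a single source and $V_d$ a single sink. Each edge joins consecutive layers and carries a bit. A source-sink path $\pi$ spells a vector $x(\pi)\in\{0,1\}^d$, and $\mathcal X$ is the set of these vectors.

- For a *knapsack-like set* $\{x:Ax\le c\}$ with nonnegative integer data, a vertex records the capacities used so far. The graph has $\mathcal O(d\prod_\ell(c_\ell+1))$ edges. This includes *$m$-sets*.
- For *paths in a directed acyclic graph*, list the edges in topological order of their tails. A vertex records the current end of the path.

**Matroid sets.** Take two matroids on $\{1,\dots,n\}$, with $d\le n\le2d$, given by independence oracles. Then $\mathcal X$ is the projection of their common bases on the first $d$ coordinates.

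- With $n=d$ we obtain *spanning trees*, *matroid bases* and *perfect bipartite matchings*.
- Adding $d$ free elements to two matroids and truncating both to rank $d$ gives their common independent sets. This covers *matroids*, *bipartite matchings* and *matroid intersections*.

Polynomial time always refers to the size of these descriptions.

### 2.3 Optimization Problems

Let $\mathcal Y\subset\{0,1\}^d$, $a\in\mathbb Q^d$ and $\varepsilon>0$.

**Linear maximization.** Find $\hat x\in\arg\max_{x\in\mathcal Y}a^\top x$. This takes polynomial time for both classes. We write $g(x)=a^\top(\hat x-x)$.

**Budgeted design.** For a distribution $p$ on $\mathcal Y$, let
$$\Sigma_p=\sum_zp_z(z-\hat x)(z-\hat x)^\top,\qquad \sigma_p(f)=\sqrt{f^\top\Sigma_pf}.$$
A *$\kappa$-design* consists of a set $\mathcal Y'$ with $\{x\in\mathcal Y:g(x)\le\varepsilon\}\subset\mathcal Y'\subset\mathcal Y$, and a distribution $p$ on $\mathcal Y'$, such that
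$$\sum_zp_zg(z)\le3\varepsilon,\qquad |f^\top(x-\hat x)|\le\sqrt\kappa\Big(1+\frac{g(x)}\varepsilon\Big)\sigma_p(f)\quad\forall x\in\mathcal Y',\ f\in\mathbb R^d.\tag{$P_D$}$$
The second condition says that $x-\hat x$ lies in the range of $\Sigma_p$ and that $(x-\hat x)^\top\Sigma_p^+(x-\hat x)\le\kappa(1+g(x)/\varepsilon)^2$.

For $a=0$ this is G-optimal design on $\mathcal Y-\hat x$. By the Kiefer–Wolfowitz theorem [10], the best $\kappa$ is then the dimension of $\mathcal Y$.

For general $a$, let $\mathcal K=\{w\in\mathrm{conv}\,\mathcal Y:g(w)\le\varepsilon\}$. Then
$$\hat x+\frac{x-\hat x}{1+g(x)/\varepsilon}\in\mathcal K\qquad\forall x\in\mathrm{conv}\,\mathcal Y.\tag{1}$$
Replacing a point of $\mathcal K$ by a random decision with that mean does not decrease $\sigma_p$. Hence an exact design on $\mathcal K$ gives $\kappa=d$. An approximate barycentric spanner of $\mathcal K-\hat x$ [1] gives $\kappa=4d^2$ using linear maximization alone.

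## 3 Related Work and Contribution

Cuvelier, Combes and Gourdin [6] obtain regret $\mathcal O(d(\ln m)^2(\ln T)/\Delta_{\min})$ in polynomial time under semi-bandit feedback. Under full-bandit feedback, Rejwan and Mansour [15] obtain $\mathcal O(dm(\ln T)/\Delta_{\min})$ for $m$-sets. The extension of this rate to other sets is stated as an open problem in [6].

If computation is ignored, that rate follows from phased elimination with optimal designs [12]. Wagenmaker, Katz-Samuels and Jamieson [18] weight the design by estimated gaps, as we do, but their polynomial-time implementation needs semi-bandit feedback. The remaining question is therefore computational.

Under full-bandit feedback, Du, Kuroki and Chen [7] use a design supported on $d$ decisions, whose approximation ratio enters their sample complexity. For general sets, the efficient volumetric spanners of Hazan and Karnin [9] either lose a factor $d$ in $\kappa$ or cover only most points of a given distribution.

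Good exploration schemes are known in special cases. Symmetry handles $m$-sets, and spanning trees and perfect matchings of complete graphs [5, 15]; see also [2]. This symmetry is absent from general graphs and from the set of nearly optimal decisions. For paths, Maiti et al. [13] give estimators with edge-by-edge variance bounds. Their bounds scale with the number of edges, which for a knapsack set exceeds $d$ by the product of the capacities. We know of no earlier polynomial-time design with $\kappa=d\,\mathbf{polylog}(d)$ for general bipartite matchings or matroid intersections.

**Our main contribution.** Theorem 5.1 gives $\kappa=\mathcal O(d(\ln d)^2)$ in polynomial time for layered sets and matroid sets. This answers the question of [6] for all of its families, up to a factor $(\ln d)^2$, when the optimal decision is unique. The complexity bound is on the total computation, so it does not rely on spreading an exhaustive search over many rounds. Theorem 5.7 shows that a linear maximization oracle alone cannot produce such designs.

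**Table 1. Regret and complexity of algorithms.**

| Algorithm | Sets | Coefficient of $\ln T$ | Total complexity |
|---|---|---|---|
| CSAR [15] | $m$-sets | $\mathcal O(dm/\Delta_{\min})$ | $\mathbf{poly}(d,\ln T)$ |
| Elimination, exact designs | all | $\mathcal O(dm/\Delta_{\min})$ | $\mathbf{poly}(d,\lvert\mathcal X\rvert,\ln T)$ |
| Elimination, barycentric spanners | linear oracle | $\mathcal O(d^2m/\Delta_{\min})$ | $\mathbf{poly}(d,\ln T)$ |
| DECB (this paper) | Section 2.2 | $\mathcal O(dm(\ln d)^2/\Delta_{\min})$ | $\mathbf{poly}(d,\ln T)$ |

Several ingredients are borrowed. The elimination scheme follows [12, 18], and the determinant iteration is Wynn's [19]. Comparing random walks through entropy increments comes from the study of harmonic functions [4]. Repeated squaring of a walk is used in Laplacian solvers [14]. Hiding a point from an oracle is in the spirit of [3].

## 4 The DECB Algorithm

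### 4.1 Definition

The algorithm DECB (Design and Elimination for Combinatorial Bandits) calls a solver for $(P_D)$. The solver returns a distribution on at most $2d^2$ points, which is a $\kappa$-design with probability at least $1-1/(2T^2)$. Set
$$L=\lceil m\ln(d+1)+\ln(4T^2)\rceil,\qquad \varepsilon_\ell=m2^{-\ell},\qquad N_\ell=\frac{1024\,\kappa mL}{\varepsilon_\ell^2}.$$

**Definition 4.1 (DECB).** Start from $\mathcal Y_0=\mathcal X$ and $\hat\theta_0=0$. Until time $T$, run the following phases $\ell=0,1,\dots$

1. Compute $\hat x$ and $g_\ell$ from $\mathcal Y_\ell$ and $a=\hat\theta_\ell$. If $\hat x$ is the only $x\in\mathcal Y_\ell$ with $g_\ell(x)\le\varepsilon_\ell$, play it until the end.
2. Solve $(P_D)$ for $(\mathcal Y_\ell,\hat\theta_\ell,\varepsilon_\ell)$, obtaining $(\mathcal Y_{\ell+1},p)$.
3. For each $z$ in the support of $p$, play $z$ and $\hat x$ each $n_z=\lceil N_\ell p_z\rceil$ times. Let $D_z$ be the total reward of these plays of $z$ minus that of these plays of $\hat x$.
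4. Set $A=\sum_zn_z(z-\hat x)(z-\hat x)^\top$ and $\hat\theta_{\ell+1}=A^+\sum_zD_z(z-\hat x)$.

The test in step 1 takes $d$ linear maximizations, each forcing one coordinate to differ from $\hat x$.

### 4.2 Regret Analysis of DECB

**Theorem 4.2 (Regret of DECB).** *DECB runs $\mathcal O(\ln T)$ phases. For every $\theta$,*
$$R(T)=\mathcal O\big(\sqrt{\kappa mLT}+d^2m\ln T\big).$$
*If $x^\star$ is unique, then*
$$R(T)\le\frac{2^{16}\kappa mL}{\Delta_{\min}}+4d^2m\log_2\frac{6m}{\Delta_{\min}}+m.$$
*In that case, with the solver of Theorem 5.1, the total complexity is polynomial in $\ln T$ and the description of $\mathcal X$, and*
$$R(T)=\mathcal O\Big(\frac{dm(\ln d)^2\ln T}{\Delta_{\min}}\Big)\quad\text{as }T\to\infty.$$

The factor $dm$ is necessary.

**Proposition 4.3.** *For $m<d$ and $0<\Delta\le1/4$, there is a set of matroid bases with Bernoulli rewards and $\Delta_{\min}=\Delta$ on which every uniformly good algorithm satisfies*
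$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge\frac{(d-m)m}{4\Delta}.$$

Here uniformly good means that the regret is $o(T^\alpha)$ for every $\theta$ and every $\alpha>0$.

### 4.3 Theorem 4.2: Sketch of Proof

In phase $\ell$, the estimated gaps agree with the true gaps up to a factor 2 and an additive $\varepsilon_\ell$. The first condition of $(P_D)$ then bounds the regret of the phase by $\mathcal O(N_\ell\varepsilon_\ell)$, up to rounding. The second condition halves the error for the next phase. Exploration stops once $\varepsilon_\ell<\Delta_{\min}/3$, and the last phase dominates the sum. Appendix A gives the full proof.

## 5 DECB in Polynomial Time

**Theorem 5.1.** *Let $\mathcal Y$ be a layered set or a matroid set, and let $\delta\in(0,1)$. In time polynomial in the input size and $\ln(1/\delta)$, one can compute a set $\mathcal Y'$ of the same class and a distribution $p$ on at most $2d^2$ points which, with probability at least $1-\delta$, form a $\kappa$-design with*
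$$\kappa=\mathcal O(d(\ln d)^2).$$

The case $a=0$ has a geometric reading. The ellipsoid with support function $\sigma_p$ lies inside $\mathrm{conv}(\pm(\mathcal Y-\hat x))$, and its dilation by $\mathcal O(\sqrt d\ln d)$ contains this polytope.

It suffices to construct a design of polynomial support. Carathéodory's theorem then reduces the support to $d(d+1)/2+2\le2d^2$ points in polynomial time, preserving $\Sigma_p$ and $\sum_zp_zg(z)$. The theorem therefore follows from Claims 5.2 and 5.3.

### 5.1 $m$-sets, Knapsack Sets and Paths

**Claim 5.2.** *For a layered set, a design with $\mathcal Y'=\mathcal Y$ and $\kappa=8dJ^2$, where $J=\lceil\log_2d\rceil+1$, can be computed deterministically in polynomial time.*

**Step 1: decomposition across scales.** Let $\Pi_1,\dots,\Pi_J$ be the partitions of $\{1,\dots,d\}$ into intervals obtained by repeated halving, from one interval down to singletons. Between any two vertices joined by a path, fix a path of maximal $a$-weight. Between source and sink, fix one that spells $\hat x$.

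Given a source-sink path $\pi$, obtain $\pi^k$ by replacing its portion over each $I\in\Pi_k$ with the fixed path having the same ends. Put $\pi^{J+1}=\pi$. For $I\in\Pi_k$, let $b_{k,I}(\pi)$ be the restriction of $x(\pi^{k+1})-x(\pi^k)$ to $I$. Telescoping gives
$$f^\top(x(\pi)-\hat x)=\sum_{k,I}f_I^\top b_{k,I}(\pi).\tag{2}$$

Let $B(\pi)$ be the block-diagonal matrix with blocks $b_{k,I}b_{k,I}^\top$. Its size is $N=dJ$. Let $c(\pi)=1+g(x(\pi))/\varepsilon$.

Each block depends only on the vertices of $\pi$ at the ends and midpoint of its interval, or on a single edge when $k=J$. So for any matrix $F$ and scalar $\lambda$, dynamic programming over intervals and their end vertices maximizes $\mathrm{tr}(FB(\pi))-\lambda c(\pi)$ in polynomial time.

**Step 2: determinant ascent.** Let $U$ be the sum of the ranges of all $B(\pi)$. If $U=\{0\}$, then $\mathcal Y=\{\hat x\}$ and we are done. Otherwise, find at most $N$ paths whose ranges span $U$, by repeatedly taking $\lambda=0$ and $F$ the projector on the complement of the current span. Let $A$ be the average of $B(\pi)/c(\pi)$ over these paths.

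While some $\pi$ has $\mathrm{tr}(A^+B(\pi))>2Nc(\pi)$, update
$$A\leftarrow\Big(A+\frac{B(\pi)}{2Nc(\pi)}\Big)\Big/\Big(1+\frac1{2N}\Big).$$
Since $\det(I+S)\ge1+\mathrm{tr}\,S$ for $S\succeq0$, each update multiplies the determinant of $A$ on $U$ by at least $2e^{-1/2}>1$.

This determinant never exceeds $N^N$. Initially it is at least $(Nc_{\max})^{-N}$, where $c_{\max}=1+\|a\|_1/\varepsilon$, because the nonzero eigenvalues of an integer positive semidefinite matrix have product at least 1. So there are polynomially many updates. At the end, $A=\sum_\pi\lambda_\pi B(\pi)/c(\pi)$ for a probability vector $(\lambda_\pi)$.

**Step 3: random hybrids.** Draw $\pi$ with probability $\lambda_\pi/c(\pi)$, and return $\hat x$ with the remaining probability. Given $\pi$, draw $k$ uniformly. On each $I\in\Pi_k$, follow $\pi^k$ or $\pi^{k+1}$ according to pairwise independent fair bits. Such bits need a sample space of size at most $2d$. Let $p$ be the law of the resulting decision.

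A hybrid is a path whose $a$-weight is at least that of $\pi$. Hence $\sum_zp_zg(z)\le\varepsilon$. Let $\tilde f$ consist of $J$ copies of $f$. Counting only the variance due to the bits gives $\sigma_p(f)^2\ge\tilde f^\top A\tilde f/(4J)$. Since $A$ is block-diagonal, (2) and Cauchy–Schwarz give
$$(f^\top(x(\pi)-\hat x))^2\le\mathrm{tr}(A^+B(\pi))\,\tilde f^\top A\tilde f\le8dJ^2c(\pi)\,\sigma_p(f)^2.$$
As $c(\pi)\ge1$, this proves the claim. ∎

### 5.2 Spanning Trees, Matchings and Matroid Intersection

**Claim 5.3.** *For a matroid set, a design with $\kappa=\mathcal O(n(\ln n)^2)$ can be computed with probability at least $1-\delta$, in time polynomial in the input size and $\ln(1/\delta)$.*

We work with common bases in $\mathbb R^n$ and pad $a$ with zeros. Projecting the result on the first $d$ coordinates preserves $(P_D)$.

We use four known facts. The first three are in [16, Chapters 39–41].

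- **(F1) Edmonds.** The base polytope of a matroid is defined by $u\ge0$ and $u(S)\le\mathrm{rk}(S)$, with equality on the ground set. The intersection of two base polytopes is the convex hull of the common bases. Optimization, separation and decomposition into vertices take polynomial time [8].
- **(F2) Brualdi.** For bases $y,x$ of a matroid, there is a perfect matching between $y\setminus x$ and $x\setminus y$ such that $y-e_i+e_j$ is a base for each matched pair $(i,j)$.
- **(F3) Frank.** One can compute in polynomial time a splitting $a=a^1+a^2$ such that $\hat x$ has maximal $a^s$-weight among the bases of matroid $s$, for $s=1,2$.
- **(F4) Online gradient ascent [20].** Let $\mathcal C\subset[0,1]^N$ be a rational polytope with polynomial-time separation. In each of $R=\mathbf{poly}(N,G)$ rounds, one can choose $u^r\in\mathcal C$ and then receive any $\gamma^r$ with $\|\gamma^r\|_\infty\le G$, so that $\frac1R\sum_r(\gamma^r)^\top(u-u^r)\le1$ for all $u\in\mathcal C$.

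The guarantee in (F4) is deterministic, so $\gamma^r$ may depend on $u^r$. Using lazy projections and rounding the $\gamma^r$ to multiples of $1/(2N)$ keeps all numbers of polynomial size.

Put $\kappa_0=4n\ln n+3$. Let $\tau=2^H$ be the least power of two such that, with $\Lambda=H+1$,
$$\tau\ge5616\,\kappa_0\Lambda n^{11}.\tag{3}$$
Then $\tau=\mathbf{poly}(n)$ and $\Lambda=\mathcal O(\ln n)$.

Standard design algorithms maximize a convex quadratic over $\mathcal Y$. We instead construct distributions together with *affine* upper bounds on that quadratic, and apply (F4) to these bounds.

**Step 1: restriction to a face.** Let $\alpha_1>\dots>\alpha_k$ be the distinct entries of $a^1$, and let $S_t=\{i:a^1_i\ge\alpha_t\}$. By (F3), every base $x$ of the first matroid satisfies
$$(a^1)^\top(\hat x-x)=\sum_{t<k}(\alpha_t-\alpha_{t+1})\big(\mathrm{rk}(S_t)-x(S_t)\big).$$
Impose $x(S_t)=\mathrm{rk}(S_t)$ whenever $\alpha_t-\alpha_{t+1}>\varepsilon$, and do the same in the second matroid. This removes no common base with $g(x)\le\varepsilon$. Every remaining common base has $g(x)\le2n^2\varepsilon$.

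The bases that are tight on a chain are the bases of a direct sum of minors. So the remaining set $\mathcal Y'$ is a matroid set. Repeating this operation in later phases only refines the chain, so the description stays of polynomial size.

From now on, $\mathcal B_1$ and $\mathcal B_2$ are the restricted base polytopes. Define
$$P=\mathcal B_1\cap\mathcal B_2,\qquad\mathcal K=\{w\in P:g(w)\le\varepsilon\},\qquad D(f)=\max_{w\in\mathcal K}|f^\top(w-\hat x)|.$$
By (1), the second condition of $(P_D)$ follows from $D(f)^2\le\kappa\,\sigma_p(f)^2$. It suffices to prove this for $f$ in the span of $P-P$. For such $f$,
$$\|f\|\le3n^4D(f).\tag{4}$$

To see this, let $u$ be the average of at most $n$ vertices that affinely span $P$. Each inequality in (F1) is either tight on all of $P$ or has slack at least $1/n$ at $u$. So $u\pm f/(n^{3/2}\|f\|)\in P$ for $f\neq0$. One of these two points $x$ has $|f^\top(x-\hat x)|\ge\|f\|/n^{3/2}$. Now (1) and $1+g/\varepsilon\le3n^2$ give (4).

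**Step 2: weights on the exchanges of one matroid.** Fix a base $y$ and a point $w$ of the base polytope. An *exchange* is a pair $(i,j)$ such that $y_i=1$, $y_j=0$, and $y-e_i+e_j$ is a base. Define, with sums over exchanges,
$$\mathcal W(y,w)=\Big\{\omega\ge0:\sum\omega_{ij}(e_j-e_i)=w-y\Big\},\qquad\mathcal E_\omega(f)=\sum\omega_{ij}(f_i-f_j)^2.$$
By (F2) and convexity, $\mathcal W(y,w)$ is nonempty.

**Lemma 5.4.** *One can compute in polynomial time weights $\omega\in\mathcal W(y,w)$ and an affine function $h$, with $\|\nabla h\|_\infty\le2n\tau$ and $h(w)\le2n\ln n+1$, such that for all $x$ in the base polytope and all $f$,*
$$h(x)\ge0,\qquad(f^\top(x-y))^2\le h(x)\Big(\mathcal E_\omega(f)+\frac{\|f\|^2}\tau\Big).$$

The proof prices an exchange by the time that random walks from its two ends need to become similar. The total price is bounded by the entropy these walks produce.

**Step 3: gluing exchanges into common bases.** An exchange of one matroid need not be feasible in the other. We concatenate exchanges of the two matroids along a random walk, doubling its length $H$ times. At each doubling we split off a common base.

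**Lemma 5.5.** *Let $y$ be a common base and $w\in P$. Let $\omega^1,\omega^2$ belong to the sets $\mathcal W(y,w)$ of the two matroids. One can sample in polynomial time a common base $z$ such that*
$$\mathbb Ez=y+\frac{w-y}{2n}-c(u-y)$$
*for some $u\in P$ and $0\le c\le1/(2\tau)$, and such that for all $f$,*
$$\min_\varphi\{\mathcal E_{\omega^1}(f-\varphi)+\mathcal E_{\omega^2}(\varphi)\}\le\Lambda\Big(4n\,\mathrm{Var}(f^\top z)+\frac{n^2\|f\|^2}\tau\Big).$$

**Step 4: accumulating variance.** A single move has too little variance, by a factor of order $n$. Its drift is almost linear in $y$, so the variances of successive moves add up.

Given $w\in\mathcal K$, start at $y_0=\hat x$. Obtain $y_{s+1}$ by applying Steps 2 and 3 to $(y_s,w)$, and stop at $y_{2n}$.

**Lemma 5.6.** *This walk satisfies $\mathbb Eg(y_{2n})\le2\varepsilon$. It also yields a random point $\bar y$ and a random affine function $h$, nonnegative on $P$, with $\|\nabla h\|_\infty\le4n\tau$ and $h(w)\le\kappa_0-1$. For each $f$ there is a random variable $V(f)\ge0$ such that*
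$$(f^\top(x-\bar y))^2\le h(x)V(f)\quad\forall x\in P,$$
$$\mathbb EV(f)\le\Lambda\Big(64\,\mathbb E(f^\top(y_{2n}-\hat x))^2+\frac{78n^3\|f\|^2}\tau\Big).$$

The three lemmas are proved in Appendix B.

**Step 5: optimizing over the target.** Run (F4) on $\mathcal K$. In round $r$, run a fresh walk towards the current point $w^r$, and use the gradient of its function $h^r$ as $\gamma^r$. On every sample path,
$$\frac1R\sum_rh^r(x)\le\kappa_0\qquad\forall x\in\mathcal K.$$
Return the endpoint of the walk from a uniformly random round. Let $p^\circ$ be its law. The mean of $g$ under $p^\circ$ is at most $2\varepsilon$.

Let $\tilde y$ be the average of the points $\bar y^r$. By Cauchy–Schwarz,
$$(f^\top(x-\tilde y))^2\le\frac{\kappa_0}R\sum_rV^r(f)\qquad\forall x\in\mathcal K.$$
Apply this to $x$ and to $\hat x$, and take expectations:
$$D(f)^2\le4\kappa_0\Lambda\Big(64\,\sigma_{p^\circ}(f)^2+\frac{78n^3\|f\|^2}\tau\Big).$$
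By (3) and (4), the term involving $\|f\|^2$ contributes at most $D(f)^2/2$. Therefore
$$D(f)^2\le512\,\kappa_0\Lambda\,\sigma_{p^\circ}(f)^2.\tag{5}$$

Finally, let $p$ be the empirical distribution of $\mathbf{poly}(n)\ln(2/\delta)$ independent samples from $p^\circ$. By (1) and (5), each sample $z$ has $(z-\hat x)^\top\Sigma_{p^\circ}^+(z-\hat x)\le9n^4\cdot512\kappa_0\Lambda$. It also has $0\le g(z)\le2n^2\varepsilon$.

The matrix Chernoff inequality [17] and Hoeffding's inequality now give $\Sigma_p\succeq\Sigma_{p^\circ}/2$ and $\sum_zp_zg(z)\le3\varepsilon$ with probability at least $1-\delta$. This proves Claim 5.3 with $\kappa=1024\kappa_0\Lambda$. ∎

### 5.3 General Sets

The constructions above use more than linear maximization. The next result, proved in Appendix C, shows that this is necessary.

**Theorem 5.7.** *There is $c>0$ such that the following holds for infinitely many $d$ and all $Q\ge2$. Suppose a randomized algorithm accesses $\mathcal X$ only through $Q$ calls to a linear maximization oracle, and returns $\hat x$ and a distribution on at most $Q$ points. Then there are a set $\mathcal X\subset\{0,1\}^d$ and an oracle for it on which, with probability at least $1/2$, the output is not a $\kappa$-design for $a=0$ and*
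$$\kappa=\frac{c\,d^2}{(\ln d)^2\ln Q}.$$

Thus, with polynomially many oracle calls, barycentric spanners are optimal up to logarithmic factors.

## 6 Conclusion

Nearly optimal designs can be computed in polynomial time for layered sets and matroid intersections. They give regret within $(\ln d)^2$ of the optimal rate under full-bandit feedback. The polynomial in Claim 5.3 has a large degree, and we make no claim of practical speed.

Two questions remain. (i) Can the factor $(\ln d)^2$ and the uniqueness assumption in the gap-dependent bound be removed? (ii) Does Theorem 5.1 extend to matchings in non-bipartite graphs?

## Appendix A: Proofs of Theorem 4.2 and Proposition 4.3

**Estimation error.** Condition on the past and on the solver succeeding in phase $\ell$. The reward difference between one play of $z$ and one play of $\hat x$ is a sum of at most $2m$ independent variables of range 1. It is therefore sub-Gaussian with variance proxy $m/2$.

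We have $A\succeq N_\ell\Sigma_p$. So for $x\in\mathcal Y_{\ell+1}$, the error $(\hat\theta_{\ell+1}-\theta)^\top(x-\hat x)$ is centered and sub-Gaussian with proxy $m\kappa(1+g_\ell(x)/\varepsilon_\ell)^2/(2N_\ell)$. Hence
$$|(\hat\theta_{\ell+1}-\theta)^\top(x-\hat x)|\le\frac{\varepsilon_\ell+g_\ell(x)}{32}\tag{6}$$
fails with probability at most $2e^{-L}$.

Since $|\mathcal X|\le(d+1)^m$, with probability at least $1-1/T$ every solver call succeeds and (6) holds for all $x\in\mathcal Y_{\ell+1}$ in all completed phases. The complementary event contributes at most $m$ to the regret. We work on the good event.

**Invariant.** We claim that $x^\star\in\mathcal Y_\ell$ and that, for all $x\in\mathcal Y_\ell$,
$$g_\ell(x)\le2\Delta_x+\varepsilon_\ell,\qquad\Delta_x\le2g_\ell(x)+\varepsilon_\ell.\tag{7}$$
This holds for $\ell=0$. Suppose it holds for $\ell$. Then $g_\ell(x^\star)\le\varepsilon_\ell$, so $x^\star\in\mathcal Y_{\ell+1}$. Applying (6) to $x$ and to $x^\star$ gives
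$$|\hat\theta_{\ell+1}^\top(x^\star-x)-\Delta_x|\le\frac{\varepsilon_\ell}8+\frac{\Delta_x}{16}\qquad\forall x\in\mathcal Y_{\ell+1}.$$
In particular $0\le g_{\ell+1}(x^\star)\le\varepsilon_\ell/8$. It follows that
$$\tfrac{15}{16}\Delta_x-\tfrac18\varepsilon_\ell\le g_{\ell+1}(x)\le\tfrac{17}{16}\Delta_x+\tfrac14\varepsilon_\ell,$$
which implies (7) for $\ell+1$.

**Regret of a phase.** If the algorithm stops exploring, then $\hat x=x^\star$, because $g_\ell(x^\star)\le\varepsilon_\ell$. Otherwise, by (7) and $(P_D)$, the phase costs at most
$$\sum_zn_z(\Delta_z+\Delta_{\hat x})\le8N_\ell\varepsilon_\ell+4d^2m.$$

**Gap-dependent bound.** Let $x^\star$ be unique. If $3\varepsilon_\ell<\Delta_{\min}$, then by (7) only $x^\star$ has $g_\ell\le\varepsilon_\ell$, and exploration stops. So there are at most $\log_2(6m/\Delta_{\min})$ exploring phases, and their values $1/\varepsilon_\ell$ sum to at most $6/\Delta_{\min}$. Summing the costs gives the stated bound.

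**Gap-free bound.** A phase $\ell\ge1$ starts only if $N_{\ell-1}\le T$. Since $N_\ell\ge4^\ell$, there are always $\mathcal O(\ln T)$ phases.

If the last phase is $\ell\ge1$, the terms $8N_k\varepsilon_k$ sum to at most $16N_\ell\varepsilon_\ell=\mathcal O(\sqrt{\kappa mLT})$, because $N_\ell\le4T$. If it is phase 0, use $\min(mT,8N_0m)\le m\sqrt{8N_0T}=\mathcal O(\sqrt{\kappa mLT})$. ∎

**Proof of Proposition 4.3.** Take the decisions $e_1+\dots+e_{m-1}+e_i$ for $m\le i\le d$. Let $\theta_i=1/2$ for $i\le m$, and $\theta_i=1/2-\Delta$ otherwise.

When $\theta_i=1/2+s$, the reward of decision $i$ has law
$$P_s(k)=P_0(k)\Big(1+\frac{2s(2k-m)}m\Big),\qquad P_0=\mathrm{Bin}(m,1/2).$$
Thus $\mathrm{KL}(P_{-\Delta},P_0)\le\chi^2(P_{-\Delta},P_0)=4\Delta^2/m$. The Lai–Robbins bound [11], applied to the $d-m$ suboptimal decisions, gives the result. ∎

## Appendix B: Proofs of Lemmas 5.4, 5.5 and 5.6

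### B.1 Proof of Lemma 5.4

For $\omega\in\mathcal W(y,w)$, let $\mathcal L$ be the Laplacian with quadratic form $\mathcal E_\omega$. Element $i$ has weighted degree $|w_i-y_i|\le1$. So the spectrum of $\mathcal L$ lies in $[0,2]$, and $W=I-\mathcal L/2$ is symmetric and stochastic. With the convention $0/0=0$, define the price of an exchange by
$$\gamma_{ij}(\omega)=\sum_{t=0}^{\tau-1}\sum_{v=1}^n\frac{\big((W^t)_{iv}-(W^t)_{jv}\big)^2}{(W^t)_{iv}+(W^t)_{jv}}\in[0,2\tau].$$

**Prices control every base.** Let $x$ be a base, and let $\mu$ be the indicator vector of the matching in (F2). The matched pairs are disjoint, so
$$\sum\mu_{ij}\big((W^t)_{iv}+(W^t)_{jv}\big)\le1\qquad\text{for all }t,v.$$
Cauchy–Schwarz in each coordinate $v$ therefore gives $\sum_{t<\tau}\|W^t(x-y)\|^2\le\gamma(\omega)^\top\mu$.

For $\lambda\in[0,2]$,
$$\sum_{t<\tau}(1-\lambda/2)^{2t}\ge\frac1{\lambda+1/\tau}.$$
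For $\lambda\ge1$ the term $t=0$ suffices. For $\lambda<1$, use $(1-\lambda/2)^2\ge1-\lambda$ and $(1-\lambda)^\tau\le1/(1+\lambda\tau)$.

Hence $(x-y)^\top(\mathcal L+I/\tau)^{-1}(x-y)\le\gamma(\omega)^\top\mu$, and so
$$(f^\top(x-y))^2\le\gamma(\omega)^\top\mu\;\Big(\mathcal E_\omega(f)+\frac{\|f\|^2}\tau\Big).\tag{8}$$

**The total price is small.** Extend $\omega$ symmetrically. For a probability vector $\nu$,
$$(W\nu)_i=\Big(1-\sum_j\omega_{ij}\Big)\nu_i+\sum_j\omega_{ij}\frac{\nu_i+\nu_j}2.$$
Let $\psi(s)=-s\ln s$ and $\mathrm{Ent}(\nu)=\sum_i\psi(\nu_i)$. Concavity of $\psi$, followed by Pinsker's inequality for two-point distributions, gives
$$\begin{aligned}\mathrm{Ent}(W\nu)-\mathrm{Ent}(\nu)&\ge\sum_{(i,j)}\omega_{ij}\Big[2\psi\Big(\frac{\nu_i+\nu_j}2\Big)-\psi(\nu_i)-\psi(\nu_j)\Big]\\&\ge\frac12\sum_{(i,j)}\omega_{ij}\frac{(\nu_i-\nu_j)^2}{\nu_i+\nu_j},\end{aligned}$$
where each exchange is counted once.

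Take $\nu=W^te_v$ and sum over $t$ and $v$. For each $v$, the left side telescopes to at most $\ln n$. Hence
$$\gamma(\omega)^\top\omega\le2n\ln n.\tag{9}$$

**Averaging.** Run (F4) on $\mathcal W(y,w)$ with $\gamma^r=\gamma(\omega^r)$. Let $\omega$ and $\bar\gamma$ be the averages of the $\omega^r$ and the $\gamma^r$. By (9),
$$\max_{\omega'\in\mathcal W(y,w)}\bar\gamma^\top\omega'\le2n\ln n+1.$$
Take square roots in (8) for each $\omega^r$, average over $r$, and apply Cauchy–Schwarz. This shows that (8) holds for $\omega$ with $\bar\gamma$ in place of $\gamma(\omega)$.

**The affine function.** By linear programming duality, there is $\beta\in\mathbb R^n$ with $\beta_j-\beta_i\ge\bar\gamma_{ij}$ for all exchanges and $\beta^\top(w-y)\le2n\ln n+1$.

By complementary slackness, the optimal $\beta$ are the solutions of a system of difference constraints whose right-hand sides are bounded by $2\tau$ in absolute value. A shortest-path solution has $\|\beta\|_\infty\le2n\tau$.

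Set $h(x)=\beta^\top(x-y)$. For a base $x$ we have $h(x)\ge\bar\gamma^\top\mu\ge0$, which proves the required inequality. Its left side is convex in $x$ and its right side is affine, so it extends to the base polytope. ∎

### B.2 Proof of Lemma 5.5

If $w=y$, take $z=y$. Otherwise let $\Omega=\|w-y\|_1\le n$, which is the combined weight of $\omega^1$ and $\omega^2$. Define
$$Q_{ij}=\{q\in\mathcal B_1:q+e_i-e_j\in\mathcal B_2\},$$
so that $Q_{ii}=P$. A *piece* is a triple $(i,q,j)$ with $q\in Q_{ij}\cap\{0,1\}^n$. It starts at $i$ and ends at $j$.

**Merging two pieces.** Given pieces $(i,q,v)$ and $(v,q',j)$, we can sample in polynomial time a piece $(i,q'',j)$ and a common base $z$ with
$$\mathbb E(q''+z)=q+q'.\tag{10}$$

Indeed, $u^1=(q+q')/2$ lies in $\mathcal B_1$, and $u^2=u^1+(e_i-e_j)/2$ lies in $\mathcal B_2$. If $i=j$, then $u^1\in P$. Draw a common base with mean $u^1$ and use it as both $q''$ and $z$.

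If $i\ne j$, add a new element that is parallel to $j$ in the first matroid and parallel to $i$ in the second. The intersection of the extended base polytopes is
$$\{(r,t)\ge0:\ r+te_j\in\mathcal B_1,\ r+te_i\in\mathcal B_2\}.$$
It contains $(r,1/2)$ for $r=u^1-e_j/2=u^2-e_i/2$. This vector is nonnegative because each of its coordinates is a coordinate of $u^1$ or of $u^2$.

Decompose $(r,1/2)$ into vertices by (F1). Half of the weight lies on vertices $(z,0)$, where $z$ is a common base. The other half lies on vertices $(r',1)$, where $q''=r'+e_j\in Q_{ij}$. Sampling once from each half gives (10).

**Doubling.** Pieces of level 0 are drawn as follows.

- An exchange $(i,j)$ of the first matroid gives $(i,\,y-e_i+e_j,\,j)$ with probability $\omega^1_{ij}/\Omega$.
- An exchange $(i,j)$ of the second matroid gives $(j,\,y,\,i)$ with probability $\omega^2_{ij}/\Omega$.

The start and the end of this piece have the same law, which gives mass $|w_i-y_i|/\Omega$ to $i$.

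To draw a piece of level $k+1$, first draw one of level $k$. Then draw a fresh one of level $k$, conditioned to start where the first ends, and merge the two. Let $z_{k+1}$ be the common base produced by this merge.

By induction, the start and end laws are the same at every level. So each of the two merged pieces has the level-$k$ law, and they are independent given their common element. Sampling a piece of level $k\le H$ from a given start takes $2^k\le\tau$ draws of level 0 and fewer than $\tau$ merges.

We output $z=z_k$ with probability $\Omega2^{-k}/(2n)$ for $k=1,\dots,H$, and $z=y$ otherwise.

**The mean.** Let $q_k$ be the vector of a level-$k$ piece. We have $\Omega\,\mathbb E(q_0-y)=w-y$. By (10),
$$2\,\mathbb E(q_k-y)=\mathbb E(q_{k+1}-y)+\mathbb E(z_{k+1}-y).$$
Therefore, with $u=\mathbb Eq_H$,
$$w-y=\sum_{k=1}^H\Omega2^{-k}\,\mathbb E(z_k-y)+\frac\Omega\tau(u-y).$$
The point $u$ lies in $\mathcal B_1$. It also lies in $\mathcal B_2$, because the start and end laws agree. This proves the formula for $\mathbb Ez$, with $c=\Omega/(2n\tau)$.

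**The variance.** For a piece $(i,q,j)$ and vectors $\varphi,\chi\in\mathbb R^n$, put
$$\rho(\varphi,\chi)=f^\top(q-y)+\varphi_i-\chi_j.$$
Let $\mathbb E_k$ denote expectation over a level-$k$ piece, and define
$$F_k=\Omega2^{-k}\min_\varphi\mathbb E_k\,\rho(\varphi,\varphi)^2,\qquad G_k=\Omega2^{-k}\,\mathbb E(f^\top(z_k-y))^2.$$
Then $F_0$ is the minimum in the statement of the lemma. Taking $\varphi=0$ gives $F_H\le n^2\|f\|^2/\tau$. We claim that
$$\sqrt{F_k}\le\sqrt{F_{k+1}}+\sqrt{G_{k+1}}.\tag{11}$$

Let $\varphi$ attain $F_{k+1}$, and consider the two merged pieces $(i,q,v)$ and $(v,q',j)$. Set
$$\chi_v=\mathbb E[f^\top(q-y)+\varphi_i\mid v],\qquad S=f^\top(q+q'-2y)+\varphi_i-\varphi_j.$$
Then $S$ is $\rho(\varphi,\chi)$ of the first piece plus $\rho(\chi,\varphi)$ of the second. Given $v$, these terms are independent and the first is centered. Using convexity of the square in the second step,
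$$\mathbb ES^2=\mathbb E_k\rho(\varphi,\chi)^2+\mathbb E_k\rho(\chi,\varphi)^2\ge2\,\mathbb E_k\,\rho\Big(\frac{\varphi+\chi}2,\frac{\varphi+\chi}2\Big)^2.$$
Hence $F_k\le\Omega2^{-(k+1)}\mathbb ES^2$.

By (10), $S$ is the conditional expectation, given the two pieces, of $\rho(\varphi,\varphi)$ of the new piece plus $f^\top(z_{k+1}-y)$. Jensen's inequality and the triangle inequality in $L^2$ give (11).

Summing (11) over $k$ and applying Cauchy–Schwarz yields
$$F_0\le\Lambda\Big(F_H+\sum_{k=1}^HG_k\Big).$$
Finally, $\sum_kG_k=2n\,\mathbb E(f^\top(z-y))^2$. Since $z=y$ with probability at least $1/2$, this is at most $4n\,\mathrm{Var}(f^\top z)$. ∎

### B.3 Proof of Lemma 5.6

**One move.** The minimum in Lemma 5.5 is attained at some $\varphi$ with $\|\varphi\|_\infty\le2n\|f\|_\infty$. Indeed, any gap larger than $2\|f\|_\infty$ between consecutive values of $\varphi$ can be shrunk to that size without increasing any term. Adding a constant to $\varphi$ changes nothing. For this minimizer,
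$$\|\varphi\|^2+\|f-\varphi\|^2\le13n^3\|f\|^2.$$

Let $h_s$ be the sum of the two affine functions given by Lemma 5.4 at $(y_s,w)$. Let $v_s=\mathrm{Var}(f^\top y_{s+1}\mid y_s)$. Apply Lemma 5.4 to $f-\varphi$ in the first matroid and to $\varphi$ in the second. Cauchy–Schwarz and Lemma 5.5 then give
$$(f^\top(x-y_s))^2\le h_s(x)\,\Lambda\Big(4nv_s+\frac{14n^3\|f\|^2}\tau\Big)\qquad\forall x\in P.$$

Let $h$ and $\bar y$ be the averages of $h_s$ and $y_s$ over $0\le s<2n$. The stated properties of $h$ follow from Lemma 5.4. Cauchy–Schwarz over $s$ gives $(f^\top(x-\bar y))^2\le h(x)V(f)$, where
$$V(f)=\Lambda\Big(2\sum_sv_s+\frac{14n^3\|f\|^2}\tau\Big).$$

**The whole walk.** Let $\eta=1/(2n)$ and $\xi_{s+1}=y_{s+1}-\mathbb E(y_{s+1}\mid y_s)$. Unrolling the formula for the mean in Lemma 5.5 gives
$$y_{2n}=\bar w+\sum_{s=1}^{2n}(1-\eta)^{2n-s}\xi_s-\sum_{s=0}^{2n-1}c'_s(u_s-y_s).$$
Here $\bar w=w+(1-\eta)^{2n}(\hat x-w)$ is a deterministic point of $\mathcal K$. Also $u_s\in P$, $c'_s\ge0$ and $\sum_sc'_s\le n/\tau$.

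Since $0\le g\le2n^2\varepsilon$ on $P$, we obtain $\mathbb Eg(y_{2n})\le\varepsilon+2n^3\varepsilon/\tau\le2\varepsilon$.

The $\xi_s$ are martingale differences, and their coefficients are at least $1/4$. The inner product of $f$ with the last sum is at most $n^{3/2}\|f\|/\tau$ in absolute value. Hence
$$\frac1{16}\sum_s\mathbb Ev_s\le2\,\mathbb E(f^\top(y_{2n}-\hat x))^2+\frac{2n^3\|f\|^2}{\tau^2}.$$
Substituting this in $V(f)$ completes the proof. ∎

## Appendix C: Proof of Theorem 5.7

Let $J\ge4$, $N=4^J$ and $d=2N(J+1)$. Read $x\in\{0,1\}^d$ as $N$ pairs of numbers $A_j,B_j\in[0,2)$, each written with one integer bit and $J$ fractional bits. The map $v(x)=(A_j-B_j)_{j\le N}$ is linear in $x$. Set
$$k=\ln(20Q),\qquad r=8k+8,\qquad\mathcal X_0=\{x:\|v(x)\|^2\le r\}.$$

Let $x^+$ be uniform among the points in which $A_j$ and $B_j$ have the same fractional part for every $j$. It is determined by $J+2$ independent fair bits per pair. Take $\mathcal X=\mathcal X_0\cup\{x^+\}$.

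**The point $x^+$ is hidden.** We claim that $\mathbb E(x^+\mid S)\in\mathrm{conv}\,\mathcal X_0$ for every event $S$ with $\mathbb P(S)\ge e^{-k}$.

Let $b$ be the vector of conditional means of the independent bits, minus $1/2$. Superadditivity of relative entropy and Pinsker's inequality give $2\|b\|^2\le k$. Let $b^j$ be the part of $b$ belonging to pair $j$. For each $j$ we construct a random pair whose bits have the required means and which always satisfies
$$(A_j-B_j)^2\le16\|b^j\|^2+8/N.$$
Summing over $j$ then proves the claim.

If $\|b^j\|_\infty>1/4$, use the conditional law itself, for which $|A_j-B_j|\le1$. Otherwise use an equal mixture of the following two laws.

- Take $A_j=B_j$, with a fair integer bit and with fractional bits having twice the required biases.
- Take $A_j=U+\alpha$ and $B_j=U+\beta$, with $U$ uniform on $2^{-J}\mathbb Z\cap[0,1)$. Here $\alpha$ and $\beta$ are independent of $U$, and are unbiased roundings of $\frac12+2b_A$ and $\frac12+2b_B$ to adjacent multiples of $2^{-J}$. The numbers $b_A,b_B$ are the required biases of the two integer bits.

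Under the second law, the fractional bits are fair and the integer bits have twice the required biases. Moreover $|A_j-B_j|\le2|b_A-b_B|+2^{1-J}$, which gives the bound. The claim follows.

The claim has two consequences. For a fixed weight vector, $x^+$ strictly beats all of $\mathcal X_0$ with probability less than $e^{-k}$. For a fixed binary point outside $\mathcal X_0$, $x^+$ equals that point with probability less than $e^{-k}$.

Let the oracle return a fixed maximizer in $\mathcal X_0$ unless $x^+$ is strictly better. Run the algorithm on $\mathcal X_0$ and on $\mathcal X$ with the same random bits. Except with probability $(2Q+1)e^{-k}\le0.15$, the two runs coincide and no output point equals $x^+$ while lying outside $\mathcal X_0$. In that case the output is either invalid or contained in $\mathcal X_0$.

**Designs on $\mathcal X_0$ are poor.** Fix $\hat x$ and $p$ in $\mathcal X_0$, independently of $x^+$. The entries of $v^+=v(x^+)$ are independent and symmetric, lie in $\{0,\pm1\}$, and have variance $1/2$. Define $f$ by $f^\top x=(v^+)^\top v(x)$.

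Then $\mathbb E\sigma_p(f)^2\le2r$, so $\sigma_p(f)^2\le20r$ with probability at least $0.9$. The variable $f^\top(x^+-\hat x)$ has mean $N/2$ and variance at most $3N$. It is therefore at least $N/4$ with probability at least $1-48/N$.

Altogether, with probability at least $1/2$, the output is invalid or requires $\kappa\ge N^2/(320r)$. By averaging, the same holds for some fixed $x^+$. Since $N=\Theta(d/\ln d)$ and $r=\mathcal O(\ln Q)$, the theorem follows. ∎
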